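# Regenerative bootstrap with the i.i.d. rate for Markov chains in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamics of a high-dimensional Markov chain are often governed by a low-dimensional index. The Multidimensional Approximate Regenerative Block Bootstrap (MARBB) of Bertail, Dudek and Łukasiewicz resamples the blocks between approximate regeneration times of this index. We first show that these blocks remain dependent, so that the MARBB can be inconsistent for a Gaussian VAR(1) process of rank one. We then introduce a weighted MARBB. It approximates the law of the studentized mean, conditionally on a pilot segment of length $o_P(n)$, with error $O_P(n^{-1})$ uniformly over convex sets. This is the rate of the bootstrap for independent data, and it cannot be improved. Eight moments of the excursions suffice, the transition density may be estimated at an arbitrarily slow polynomial rate, and the dimension may grow with the sample size. Finally, we verify all assumptions for a class of low-rank VAR(1) processes of dimension up to $n^{1/3-c}$.

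*Keywords:* Markov chains, Approximate Regenerative Block Bootstrap, Dimensionality reduction, Nummelin splitting technique, Edgeworth expansion, VAR process

## 1. Introduction and motivations

Many multivariate time series are modelled as Markov chains in which a few linear combinations of the coordinates determine the law of the next observation. Low-rank vector autoregressions and multiple-index models are the standard examples. In this paper, we ask how accurately the bootstrap can approximate the law of a mean computed along such a chain.

For independent data, the bootstrap error for a studentized mean is $O_P(n^{-1})$. The moving block bootstrap is second-order correct under exponential mixing, but its error is larger by a power of $n$ (see [10]). Simulating from an estimated transition density does better when the chain mixes geometrically and the density is smooth enough (see [13]).

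Regenerative methods, initiated in [7], let the chain determine its own blocks. When an atom is known, the Regenerative Block Bootstrap attains $O_P(n^{-1})$ (see [1]). Otherwise, the Approximate Regenerative Block Bootstrap (ARBB) of [1] inserts a density estimator into the splitting construction of [15]. Its known second-order bounds rely on a pilot sample and depend on the rate of that estimator. The best one we know of is $O_P(n^{-5/6}\log n)$, for an almost parametric density estimator (see [2]). The recent wild regenerative bootstrap of [6] covers large classes of functions, with first-order accuracy.

Density estimation deteriorates quickly with the dimension. For a low-rank VAR(1) process, the MARBB of [3] therefore splits an estimated projection of the chain. The main theorem of that paper ([3], Theorem 3.6) asserts consistency, without a rate, in fixed dimension.

We make two contributions. First, we show that this assertion needs a correction, because regeneration of the projection does not make the original blocks independent (Proposition 2.1). Second, we modify the algorithm and obtain the optimal error $O_P(n^{-1})$ (Theorem 3.3 and Proposition 3.4). There is no logarithmic loss, no atom is needed, and the chain need not be geometrically ergodic. The exponent does not depend on the dimension of the index or on the smoothness of its transition density. The price is eight moments instead of four, a Cramér-type condition, and a pilot sample with some polynomial accuracy. With four moments and no rate for the pilot, the method is still consistent (Theorem 3.5).

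The main idea is that approximate regenerations compound. If one cut erases the past up to an error $\varepsilon$, then $m$ cuts erase it up to $(2\varepsilon)^m$. For $\varepsilon=n^{-a}$ and a fixed $m\ge2/a$, the whole sequence of blocks therefore equals an $m$-dependent sequence outside an event of probability $O(n^{-1})$. Its long-run moments can be estimated at rate $n^{-1/2}$, and we choose resampling probabilities that reproduce them.

Several ingredients are classical. Lag corrections for one-dependent cycles are used in regenerative simulation (see [12]), and reweighting under moment constraints comes from [8, 11]. Our Edgeworth expansion combines the differential equation method of [16], a conditional Cramér condition in the spirit of [9], and a conditioning argument familiar from U-statistics (see [5]).

Section 2 gives the assumptions and the counterexample. Section 3 contains the algorithm and the main results. Section 4 constructs the splitting rule from the data, and Section 5 lists open questions. The proofs are in the Appendix.

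## 2. Markov chains

### 2.1. Chains driven by an index

Let $(X_t)_{t\ge0}$ be a Markov chain on a standard Borel space $E$, with initial law $\nu$ and transition probability $\Pi$. We observe $X_0,\dots,X_n$ and consider a function $f:E\to\mathbb R^q$. The space, the chain and $f$ may depend on $n$. The integer $q$ and the constant $M\ge2$ below are fixed.

**Assumption 1.** *The chain is positive Harris recurrent with stationary law $\mu$, and $\mu(|f|)<\infty$. There are a measurable map $w:E\to\mathbb R^k$ and a kernel $\tilde\Pi$ such that $\Pi(x,\cdot)=\tilde\Pi(w(x),\cdot)$.*

The parameter of interest is $\theta=\mu(f)$. We call $W_t=w(X_t)$ the reduced chain and write $P_u,\mathbf E_u$ when $W_0=u$. For a VAR(1) process, $w(x)=\beta^\top x$, where the columns of $\beta$ span the row space of the coefficient matrix. The choice $w(x)=x$ covers chains on $\mathbb R^k$ with no reduction.

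**Assumption 2($\rho$).** *For some Borel set $S\subset\mathbb R^k$ and $\tau_S=\min\{t\ge1:W_t\in S\}$,*
$$\mathbf E_\nu\tau_S\le M,\qquad \sup_{u\in S}\mathbf E_u\Big(\sum_{t=1}^{\tau_S}(1+|f(X_t)|)\Big)^\rho\le M .$$

**Assumption 3.** *There are an integer $1\le\kappa\le M$, a probability $\lambda$ on $S$, and a random vector $U$ with $|U|\le M$, uniform on a coordinate cube of side $1/M$, such that for all $u\in S$*
$$P_u\Big(\Big(\sum_{t=1}^{\kappa}f(X_t),\,W_\kappa\Big)\in\cdot\Big)\ge M^{-1}\,\mathcal L(U)\otimes\lambda .$$

Assumption 2 corresponds to conditions $\mathcal H_1$ and $\mathcal H_2$ of [3], and it allows polynomial mixing. Assumption 3 is a minorization of the type used in [14], and it replaces Cramér's condition. It concerns only $q+k$ coordinates, whatever the dimension of $E$.

### 2.2. Approximate splitting

Let $r:E^2\to[0,1/2]$ be measurable. Given the trajectory, draw independent variables $Y_t\sim\mathrm{Ber}(r(X_{t-1},X_t))$. After a cut at time $s$, the next cut is the first $t\ge s+2$ with $Y_t=1$, and $\mathbf B=(X_{s+1},\dots,X_t)$ is a block. We write $f(\mathbf B)$ for the sum of $f$ over the block and $l(\mathbf B)$ for its length. The cuts are placed one step later than in [3], which makes them stopping times.

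**Definition 2.1.** The function $r$ is an *$\varepsilon$-splitting rule* if there is a probability $\phi$ on $\mathbb R^k$ such that

- (a) $r(x,y)=0$ whenever $w(y)\notin S$;
- (b) $\mathbf E_u\,r(X_1,X_2)\ge1/M$ for all $u\in S$;
- (c) for all $x\in E$ and all Borel sets $A$,
$$\Big|\int r(x,y)\big(\mathbb I\{w(y)\in A\}-\phi(A)\big)\Pi(x,dy)\Big|\le\varepsilon\int r(x,y)\,\Pi(x,dy).$$

Exact Nummelin splitting of the reduced chain has $\varepsilon=0$. Section 4 shows that kernel estimators give $\varepsilon=n^{-a}$ for some $a>0$.

### 2.3. Dependence left by the reduction

Remark 3.1 of [3] states that independent blocks of $W$ yield independent blocks of $X$. However, $X_{t+1}$ may depend on $W_t$ even when $W_{t+1}$ does not. Let $e_t,e'_t$ be independent standard normal variables, with density $\varphi$, and put
$$X_t=\big(e_t,\ \tfrac12e_{t-1}+e_t'\big)^\top,\qquad f(x)=x_1+x_2. \tag{1}$$
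This is a stationary VAR(1) process of rank one, with $W_t=e_t$ up to scale. It satisfies the model and moment assumptions of [3], Theorem 3.6. The singular value inequality required there is automatic in rank one.

**Proposition 2.1.** *Apply Algorithm 3.1 of [3] to (1), with small set $[-1,1]$, uniform minorizing law and $0<\delta<2\varphi(1)$. Use any estimators of the index and of its transition density $p$ such that $\max_{t\le n+1}|\hat W_t-W_t|$ and $\sup_{[-1,1]^2}|\hat p-p|$ tend to zero in probability. The true values are allowed. Then the centred and scaled mean converges to $\mathcal N(0,13/4)$, while its bootstrap law converges to $\mathcal N(0,\tilde\sigma^2)$, where*
$$\tilde\sigma^2=13/4-\delta\,\mathbf E\big[e_0^2\,\mathbb I\{|e_0|\le1\}\big].$$
*The studentized MARBB is inconsistent as well.*

The algorithm must therefore account for dependence between neighbouring blocks. The correction below also removes the effect of estimating the transition density.

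## 3. Main results and algorithms

### 3.1. Blocks and estimators

Fix an integer $m\ge1$. The rule $r$ is computed from $X_0,\dots,X_{n_0}$, where $n_0=o(n)$, and cutting starts from time $n_0$. Let $n_1=\lceil\sqrt n\rceil$. Let $t_0$ be the time of the $(n_1+1)$-th cut after $n_0$, and let $\hat\alpha_0$ be the mean length of the $n_1$ blocks between these cuts. Put
$$N=\big\lfloor(1-n^{-1/8})(n-t_0)/\hat\alpha_0\big\rfloor .$$
The *pilot* $\sigma$-field $\mathcal P_n$ is generated by the variables $X_t,Y_t$ up to time $t_0$. The blocks after $t_0$ are numbered $\mathbf B_{1-3m},\dots,\mathbf B_{N+2m}$. Define
$$\hat n=\sum_{j=1}^Nl(\mathbf B_j),\qquad \hat\theta=\frac1{\hat n}\sum_{j=1}^Nf(\mathbf B_j),\qquad \hat\xi_j=f(\mathbf B_j)-\hat\theta\, l(\mathbf B_j),\qquad \hat\sigma_j=\sum_{|h|\le2m}\hat\xi_{j+h}.$$
With $\mathrm{Sym}$ denoting symmetrization of a tensor, let
$$\hat{\mathbf p}=(\hat\alpha,\hat V,\hat\Gamma,\hat K)=\frac1N\sum_{j=1}^N\Big(l(\mathbf B_j),\ \mathrm{Sym}(\hat\xi_j\otimes\hat\sigma_j),\ l(\mathbf B_j)\hat\sigma_j,\ \mathrm{Sym}(\hat\xi_j\otimes\hat\sigma_j\otimes\hat\sigma_j)\Big).$$
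The variance estimator is $\hat\Sigma=\hat V/\hat\alpha$. The unstudentized and studentized means are
$$T^U=\hat n^{1/2}(\hat\theta-\theta),\qquad T^S=\hat n^{1/2}\,\hat\Sigma^{-1/2}(\hat\theta-\theta). \tag{2}$$
A statistic is set to zero when it is undefined, for instance when the last block ends after time $n$. Under our assumptions $\hat n/n\to1$ in probability, so the proportion of unused data vanishes.

### 3.2. Weighted MARBB algorithm

**Algorithm 3.1.**

1. For $b\ge1$, merge $\mathbf B_1,\mathbf B_2,\dots$ into $N_b=\lfloor N/b\rfloor$ disjoint runs of $b$ consecutive blocks. Let $F_i$ be the sum of $f$ over the $i$-th run, $L_i$ its length, and $R_i=F_i-\hat\theta L_i$.
2. Take the smallest $b$ for which there are weights $\pi_i\in[1/(2N_b),\,2/N_b]$ with
$$\sum_i\pi_i=1,\qquad\sum_i\pi_iR_i=0,\qquad\sum_i\pi_i\big(L_i,\ R_i^{\otimes2},\ L_iR_i,\ R_i^{\otimes3}\big)=b\,\hat{\mathbf p}. \tag{3}$$
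Choose the solution that minimises $\sum\pi_i^2$. If no $b\le N$ works, take $b=1$ and equal weights.
3. Draw $N_b$ runs independently with probabilities $\pi_i$ and concatenate them.
4. Compute $n^*=\sum L_i^*$, $\theta^*=\sum F_i^*/n^*$ and $\Sigma^*=\sum(F_i^*-\theta^*L_i^*)^{\otimes2}/n^*$. Return
$$T^{*U}=n^{*1/2}(\theta^*-\hat\theta),\qquad T^{*S}=n^{*1/2}\,\Sigma^{*-1/2}(\theta^*-\hat\theta).$$

The constraints (3) are linear in the weights. We shall prove that $b$ stays below a constant with probability tending to one.

### 3.3. Coupling with an $m$-dependent sequence

From now on, $c$ and $C$ denote positive constants that depend only on $q$, $m$ and the constants in the assumptions.

**Theorem 3.1.** *Let Assumptions 1, 2(8) and 3 hold, and let $r$ be an $\varepsilon$-splitting rule with $\varepsilon\le1/4$. Conditionally on $\mathcal P_n$, the blocks can be coupled with a stationary $m$-dependent sequence $(f_j,\ell_j)$, whose eighth moments are at most $C$, so that*
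$$P_\nu\big((f(\mathbf B_j),l(\mathbf B_j))\ne(f_j,\ell_j)\text{ for some }1-2m\le j\le N+2m\mid\mathcal P_n\big)\le(N+4m)(2\varepsilon)^m .$$
*Moreover, $\theta^\circ=\mathbf Ef_0/\mathbf E\ell_0$ satisfies $|\theta^\circ-\theta|\le C\varepsilon^{7m/8}$.*

The couplings in [1, 3] compare estimated cuts with exact ones, so their error is of first order in the estimation error. Theorem 3.1 makes no such comparison.

### 3.4. Edgeworth expansion

Put $\xi_j=f_j-\theta^\circ\ell_j$ and $\sigma_j=\sum_{|h|\le2m}\xi_{j+h}$, and let
$$\mathbf p=(\alpha,V,\Gamma,K)=\mathbf E\big(\ell_0,\ \xi_0\otimes\sigma_0,\ \ell_0\sigma_0,\ \xi_0\otimes\sigma_0\otimes\sigma_0\big). \tag{4}$$
By $m$-dependence, $V$ and $\Gamma$ are long-run covariances and $K$ is the long-run third moment. We write $K[z]$ for the associated cubic form. Define the matrix $J(x)$ by
$$J(x)_{jk}=\sum_i(V^{-1}x)_i\big\{K_{ijk}-(V_{ij}\Gamma_k+V_{ik}\Gamma_j)/\alpha\big\},$$
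and let $D(x)$ be the derivative of $V\mapsto V^{-1/2}$ in the direction $J(x)$. With $G\sim\mathcal N(0,V)$ and $\varphi_q$ the standard normal density, a cubic polynomial $Q(\cdot\,;\mathbf p)$ is defined by
$$\int e^{it\cdot x}Q(x;\mathbf p)\varphi_q(x)\,dx=\mathbf E\Big[e^{it\cdot V^{-1/2}G}\Big(\tfrac16K[iV^{-1/2}t]+it\cdot D(G)G\Big)\Big]. \tag{5}$$
Its coefficients are smooth in $\mathbf p$, and rescaling in (5) gives
$$Q(\cdot\,;b\mathbf p)=b^{-1/2}Q(\cdot\,;\mathbf p). \tag{6}$$
Let $\Psi_{N,\mathbf p}$ be the signed measure with density $(1+N^{-1/2}Q(x;\mathbf p))\varphi_q(x)$. For a signed measure $H$, let $\|H\|_{\mathcal C}$ be the supremum of $|H(A)|$ over convex Borel sets $A$. Finally, let $H^U$ and $H^S$ be the laws of $T^U$ and $T^S$ given $\mathcal P_n$.

**Theorem 3.2.** *Let Assumptions 1, 2(8) and 3 hold. Suppose that, for some $a>0$, $r$ is an $n^{-a}$-splitting rule with probability tending to one, and let $m\ge2/a$. Then, on an event of $\mathcal P_n$ whose probability tends to one,*
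$$\|H^S-\Psi_{N,\mathbf p}\|_{\mathcal C}\le Cn^{-1},\qquad\|H^U-\mathcal N(0,V/\alpha)\|_{\mathcal C}\le Cn^{-1/2}.$$

### 3.5. Validity of the weighted MARBB

Let $H^{*U}$ and $H^{*S}$ be the laws of $T^{*U}$ and $T^{*S}$ given the data and the cuts. The next theorem is our main result.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2,*
$$\|H^{*S}-H^S\|_{\mathcal C}=O_P(n^{-1}),\qquad\|H^{*U}-H^U\|_{\mathcal C}=O_P(n^{-1/2}).$$

The accuracy of the pilot affects only the choice of $m$, and through it the constants. No procedure estimates $H^S$ at a better rate.

**Proposition 3.4.** *There are two sequences of chains, with $q=1$, that satisfy the assumptions of Theorem 3.3 with the same constants and the same rule $r$, and such that no estimator of $H^S((-\infty,0])$ has error $o_P(n^{-1})$ under both.*

Consistency holds under the moment order used in [3].

**Theorem 3.5.** *Let Assumptions 1 and 2(4) hold. Let Assumption 3 hold with any $U$ such that $|U|\le M$ and $\mathrm{Cov}(U)\succeq \mathbf I/M$. Suppose that $r$ is an $\varepsilon_n$-splitting rule with probability tending to one, where $\varepsilon_n\to0$. Then, for every $m\ge1$, both distances in Theorem 3.3 tend to zero in probability.*

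## 4. Empirical algorithm for choosing the splitting rule

In this section $k$ is fixed, $S$ is the closed ball of radius 2 in $\mathbb R^k$, and $S_1$ is the closed unit ball. Let $n_0=\lceil n^\gamma\rceil$ with $0<\gamma<1$. Suppose that $X_0,\dots,X_{n_0}$ provide an estimated index $\hat w$ and a set $\hat E\subset E$. We require that, for some $c_1>0$ and with probability tending to one,
$$\sup_{\hat E}|\hat w-w|+\sup_{u\in S}\tilde\Pi(u,E\setminus\hat E)+\frac1{n_0}\sum_{t\le n_0}|\hat w(X_t)-W_t|\le n^{-c_1}. \tag{7}$$

**Algorithm 4.1.**

1. From the values $\hat w(X_t)$, $t\le n_0$, compute the Nadaraya–Watson estimator $\hat p$ of the transition density. Use a radial Lipschitz probability kernel supported in $S_1$ and a bandwidth $h=n^{-c_2}$, where $0<c_2\le\min(c_1,\gamma/2)/(2k+2)$.
2. Put $\hat\delta=\inf_{S_1^2}\hat p$ and $\hat S=\{x\in\hat E:\hat w(x)\in S_1\}$.
3. Set $r(x,y)=\hat\delta/\{2\hat p(\hat w(x),\hat w(y))\}$ for $x,y\in\hat S$, and $r(x,y)=0$ otherwise.

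**Lemma 4.1.** *Let Assumptions 1 and 2(4) and condition (7) hold. Suppose that $W$ has a transition density $p$ which, on $S^2$, lies between $1/M$ and $M$ and is Hölder continuous with exponent $s\in(0,1]$ and constant $M$. Then, for every $0<a<sc_2$, $r$ is an $n^{-a}$-splitting rule with probability tending to one, after enlarging $M$ if necessary.*

**Corollary 4.2.** *Let $X_t=\mathbf FX_{t-1}+\epsilon_t$ be a stationary VAR(1) process in $\mathbb R^d$, where $d\le n^{\gamma'}$ and $3\gamma'<\gamma<1$. Assume that:*

1. *$\mathbf F$ has known rank $k$, its $k$-th singular value is at least $1/M$, and $\|\mathbf F^j\|_{op}\le M(1-1/M)^j$ for all $j$;*
2. *the $\epsilon_t$ are i.i.d. and centred, $\mathrm{Cov}(\epsilon_t)\succeq \mathbf I/M$, and $\mathbf E|v\cdot\epsilon_t|^9\le M$ for unit vectors $v$.*

*Let $\hat\beta$ contain the $k$ leading right singular vectors of the least squares estimator of $\mathbf F$ based on $X_0,\dots,X_{n_0}$. Put $c_1=(\gamma-3\gamma')/5$. Then $\hat w(x)=\hat\beta^\top x$ and $\hat E=\{|x|\le\sqrt d\,n^{c_1}\}$ satisfy (7), up to a rotation that does not change $r$.*

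*Suppose in addition that $\epsilon_t$ is the sum of a $\mathcal N(0,\mathbf I/M)$ vector and an independent vector, and that $f(x)=\mathbf Ax$, where $\mathbf A$ has $q$ orthonormal rows. Then the conclusions of Theorem 3.3 hold for every $m>2/c_2$.*

No gap between the nonzero singular values is required.

## 5. Future directions

Our estimator uses a number of blocks fixed by the pilot. Using every block completed by time $n$ would call for an expansion that is local in the total length. It also remains open whether six moments suffice, and whether $m$ can be selected from the data without loss in the rate. Finally, the dimension of the chain may grow here, but the number $q$ of estimated means is fixed.

## Appendix A. Proofs of the main results

### A.1. Proof of Proposition 2.1

Consider first the exact rule, which cuts after time $t$ with probability
$$r_t=\frac{\delta}{2\varphi(e_{t+1})}\,\mathbb I\{|e_t|\vee|e_{t+1}|\le1\}.$$
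Generate the cuts by comparing $r_t$ with independent uniform variables. The cuts are independent of the signs of the $e_t$ and of the $e'_t$.

If $t$ is not a cut, $e_t$ enters one block sum with coefficient $3/2$. If $t$ is a cut, it enters two block sums with coefficients $1$ and $1/2$. Each cut thus lowers the conditional mean of the sum of squared block sums by $e_t^2$. Since $P(\text{cut at }t\mid e_t)=\delta\,\mathbb I\{|e_t|\le1\}$, the ergodic theorem gives $n^{-1}\sum f(\mathbf B_j)^2\to\tilde\sigma^2$.

For the estimated rule $\hat r_t$, define $r_t^{\eta}$ by multiplying both $\delta$ and the threshold $1$ by $1+\eta$. For each $\eta\in(0,1/2)$, with probability tending to one, $r_t^{-\eta}\le\hat r_t\le r_t^{\eta}$ for all $t\le n$. Use the same uniform variables for all rules. The exact and estimated partitions then refine the coarse partition given by $r^{-1/2}_t$, whose blocks have moments of all orders.

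The two partitions agree on each coarse block on which $r^{-\eta}_t$ and $r^{\eta}_t$ give the same cuts. On any other coarse block, their sums of squares differ by at most $(\sum|f(X_t)|)^2$. The ergodic theorem, followed by dominated convergence as $\eta\to0$, shows that the MARBB variance estimator tends to $\tilde\sigma^2$.

The same domination shows that the empirical fourth moments of the block sums and lengths are $O_P(1)$. The number of resampled blocks, divided by $n$ over the mean block length, therefore tends to one. Lyapunov's theorem and Kolmogorov's maximal inequality give the bootstrap limits $\mathcal N(0,\tilde\sigma^2)$ and, after studentization, $\mathcal N(0,1)$.

On the other hand, $\sum f(X_t)$ equals $\sum(\frac32e_t+e'_t)$ up to end terms. The corresponding true limits are $\mathcal N(0,13/4)$ and $\mathcal N(0,13/(4\tilde\sigma^2))$. $\square$

### A.2. Proof of Theorem 3.1

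Let $\tau=\min\{t\ge2:Y_t=1\}$, and let $\mathcal R(u,\cdot)$ be the law of $(\sum_{t=1}^\tau f(X_t),\tau,W_\tau)$ under $P_u$. At a cut the index has a value $u\in S$, by (a). Since $Y_1$ is ignored, the next block has the conditional law $\mathcal R(u,\cdot)$ given the past.

*Moments.* Let $0=s_0<s_1<\cdots$ be the visits of $W$ to $S$. By (b), the event $\{Y_{s_{2i}+2}=1\}$ has conditional probability at least $1/M$ at time $s_{2i}$, and it is decided by time $s_{2i+2}$. Minkowski's inequality gives, for $u\in S$,
$$\Big\|\sum_{t=1}^\tau(1+|f(X_t)|)\Big\|_\rho\le2M^{1/\rho}\sum_{i\ge0}(1-1/M)^{i/\rho}\le C. \tag{8}$$

*Forgetting.* By (c),
$$|P_u(W_\tau\in A)-\phi(A)|=\Big|\sum_{t\ge2}\mathbf E_u\big[\mathbb I\{\tau\ge t\}\,r(X_{t-1},X_t)\,(\mathbb I\{W_t\in A\}-\phi(A))\big]\Big|\le\varepsilon. \tag{9}$$

*A smooth component.* Given the trajectory, $Y_2=\dots=Y_{\kappa+1}=0$ with probability at least $2^{-\kappa}$. In that case the block consists of $\kappa$ steps followed by a block started from $W_\kappa$. Put $c_0=2^{-\kappa}/M$. Assumption 3 gives
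$$\mathcal R(u,\cdot)\ge c_0\,\mathcal L\big((U,\kappa,0)+\mathfrak B\big),$$
where $\mathfrak B\sim\lambda\mathcal R$ is independent of $U$. Apply this inequality once more to $\lambda\mathcal R$ and average the two bounds. We obtain
$$\mathcal R(u,\cdot)\ge c_0^2\,\mathcal L\big((U+\zeta U',\ \kappa+\kappa\zeta,\ 0)+\mathfrak B\big),$$
where $U'$ is a copy of $U$, $\zeta\sim\mathrm{Ber}(1/2)$, and all variables are independent.

Consequently, $\mathcal R(u,\cdot)$ is the law of
$$\big(x+I(U+\zeta U'),\ \ l+I\kappa\zeta,\ \ z\big). \tag{10}$$
Here $(x,l,z,I)$ is a measurable function of $u$ and of a variable $\omega'$ independent of $(U,U',\zeta)$, and $I\sim\mathrm{Ber}(c_0^2)$. Using (9), we generate $z$ first, by maximal coupling with a $\phi$-distributed coordinate of $\omega'$. We then generate $(x,l,I)$ given $z$. With the same $\omega'$, any two starting points in $S$ yield the same $z$ with probability at least $1-2\varepsilon$.

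*Coupling.* Generate the successive blocks by (10) from i.i.d. variables $\omega_j=(\omega_j',U_j,U_j',\zeta_j)$, $j\in\mathbb Z$. Fix $u_0\in S$. Let $(f_j^{(i)},\ell_j^{(i)})$ be the sum and length of block $j$ when the recursion is restarted from $u_0$ just before block $j-i$. Put $(f_j,\ell_j)=(f_j^{(m)},\ell_j^{(m)})$.

This is a fixed function of $\omega_{j-m},\dots,\omega_j$, and its moments are bounded by (8). It differs from the true block with probability at most $(2\varepsilon)^m$. A union bound proves the first claim.

By the Borel–Cantelli lemma, $(f_j^{(i)},\ell_j^{(i)})$ is eventually constant in $i$. The limit is a stationary ergodic version of the block sequence. The ergodic theorem for the Harris chain, taken along the cuts, gives $\mathbf Ef_0^{(\infty)}/\mathbf E\ell_0^{(\infty)}=\theta$. Hölder's inequality and (8) now prove the second claim. $\square$

We record two consequences of (10). Write $I_j$ for the indicator in the construction of $(f_j,\ell_j)$. The variables $(U_j,U'_j,\zeta_j)$ do not affect any end state, so they enter only the $j$-th term of the sequence. Conditioning on all the $\omega_j'$ therefore gives
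$$\text{the long-run covariance matrix of }(\xi_j,\ell_j)\text{ lies between }c\,\mathbf I\text{ and }C\,\mathbf I. \tag{11}$$

Next, write vectors as $v=(v',v'')$ with $v'\in\mathbb R^q$. Let $h(U)=(U+\mathrm{const},\,h''(U))$, where $h''$ is a polynomial of degree at most two with bounded coefficients. For some $c>0$ depending on that bound,
$$|\mathbf Ee^{iv\cdot h(U)}|\le1-c\qquad\text{whenever }|v''|\le c|v'|\text{ and }|v|\ge1/2. \tag{12}$$
To see this, take a coordinate $j$ with $s=|v'_j|\ge|v'|/\sqrt q$. The $j$-th partial derivative of $v\cdot h$ has constant sign and modulus in $[s/2,2s]$. Given the other coordinates of $U$, the law of $v\cdot h(U)$ thus dominates one quarter of a uniform law on an interval of length at least $s/(2M)$. This implies (12).

### A.3. A uniform Edgeworth expansion

The following lemma is applied to the coupled blocks and, with $m=0$, to the resampled runs.

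Let $\omega_j$ be i.i.d., and let $(\xi_j,\ell_j)\in\mathbb R^q\times[1,\infty)$ be a fixed function of $\omega_{j-m},\dots,\omega_j$, with $\mathbf E\xi_0=0$. Define $\sigma_j$ and $\mathbf p$ as in (4). Put $\lambda_j=\sum_{|h|\le2m}\ell_{j+h}$, and let $\eta_j$ be the centred version of
$$\big(\xi_j;\ \ell_j,\ \xi_j\otimes\sigma_j,\ \ell_j\sigma_j+\lambda_j\xi_j,\ \ell_j\lambda_j\big).$$
With $g=3m$, the vector $\eta_j$ depends only on the $\omega_i$ with $|i-j|\le g$. Put $h_i=\sum_{|j-i|\le g}\eta_j$.

**Lemma A.1.** *Suppose that $\mathbf E(|\xi_0|+\ell_0)^8\le M_1$ and $V\succeq \mathbf I/M_1$. Suppose also that there are a measurable map $\psi$ and an event*
$$G_0\in\mathcal G_0=\sigma\big(\psi(\omega_0);\ \omega_j,\ 0<|j|\le2g\big),\qquad P(G_0)\ge1/M_1,$$
*on which $|\eta_j|\le M_1$ for $|j|\le g$ and*
$$|\mathbf E(e^{iv\cdot h_0}\mid\mathcal G_0)|\le1-1/M_1\qquad\text{for }|v''|\le|v'|/M_1,\quad 1\le|v|\le N. \tag{13}$$
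*Compute the statistics (2) from block sums $\xi_j$ and lengths $\ell_j$, with $\theta=0$. Then*
$$\|\mathcal L(T^S)-\Psi_{N,\mathbf p}\|_{\mathcal C}\le C/N,\qquad\|\mathcal L(T^U)-\mathcal N(0,V/\alpha)\|_{\mathcal C}\le C/\sqrt N,$$
*where $C$ depends only on $q$, $m$ and $M_1$.*

*Proof.* We may assume that $N$ is large.

**Step 0: reductions.** Let $Z=N^{-1/2}\sum_{j=1}^N\eta_j$. By Chebyshev's inequality, $|Z|\le c\sqrt N$ outside an event of probability $O(1/N)$. When this holds, each of the two statistics has the form
$$\mathcal T(Z)=A(Z/\sqrt N)\,Z',$$
with $A=\hat V^{-1/2}$ or $A=\hat\alpha^{-1/2}\mathbf I$. We extend $A$ to a smooth function with compact support. Then $|\mathcal T(z)|\le C|z|$ and $|\nabla^j\mathcal T|\le C_jN^{-(j-1)/2}$ for $j\ge1$. The symmetric matrix $A_0=A(0)$ and its inverse are bounded.

Since $\mathbf E|\eta_0|^4\le C$, we may replace $\eta_j$ by $\eta_j\mathbb I\{|\eta_j|\le\sqrt N\}$ at a further cost $O(1/N)$. Let $\Lambda$ and $\mathcal K$ be the long-run covariance and third moment of the untruncated sequence. After truncation,
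$$\mathbf EZ=O(N^{-1}),\qquad\mathrm{Cov}(Z)=\Lambda+O(N^{-1}),\qquad\mathbf E(Z-\mathbf EZ)^{\otimes3}=N^{-1/2}\mathcal K+O(N^{-1}). \tag{14}$$
Moreover, $\mathbf E\exp(L|N^{-1/2}\sum_{j\in\mathcal J}\eta_j|)\le C_L$ for every $L$ and every $\mathcal J\subset\{1,\dots,N\}$. This follows from Bennett's inequality on each residue class modulo $2g+1$, combined with Hölder's inequality.

Call the multiples $i$ of $4g+1$ in $(g,N-g]$ *sites*. A site is *good* if the shifted event $G_i$ occurs. These events are independent. Let $\mathcal G$ be generated by $\psi(\omega_i)$ at the sites and by $\omega_j$ elsewhere.

Given $\mathcal G$, the vectors $h_i$ at the sites are independent, and $Z-N^{-1/2}\sum_{\rm sites}h_i$ is fixed. At a good site the truncation has no effect on $h_i$. Let $\chi_i$ be the conditional characteristic function of $h_i$, and put $h_i^\circ=h_i-\mathbf E(h_i\mid\mathcal G)$. Every characteristic function satisfies $1-|\chi(2v)|^2\le4(1-|\chi(v)|^2)$. Hence (13) gives, at good sites,
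$$|\chi_i(v)|\le e^{-c\min(1,|v|^2)}\qquad\text{for }|v''|\le|v'|/M_1,\quad|v|\le N. \tag{15}$$

**Step 1: the linear statistic.** Let $t\in\mathbb R^q$ with $|t|\le N^{1/8}$, and let $z=(it,0)+s$, where $s$ is complex and $|s|\le1$. Put
$$x_j=N^{-1/2}z\cdot(\eta_j-\mathbf E\eta_j),\qquad\Xi=\sum_{j=1}^Nx_j,\qquad \mathcal M(u)=\mathbf Ee^{u\Xi}\quad(0\le u\le1).$$
Fix $j$, and let $D_r$ be the sum of the $x_i$ with $1\le i\le N$ and $|i-j|\le2gr$. The real parts of $D_1,\dots,D_4$ are bounded. We claim that every integrable function $R$ of $(\omega_i)_{|i-j|\le7g}$ satisfies
$$|\mathbf E\,Re^{u\Xi}|\le Ce^{-cu^2|t|^2}\,\mathbf E|R|. \tag{16}$$

At a good site, expand $\exp(us\cdot h_i^\circ/\sqrt N)$ to first order. Since $h_i^\circ$ is bounded and conditionally centred, (15) gives
$$\big|\mathbf E(e^{uz\cdot h_i^\circ/\sqrt N}\mid\mathcal G)\big|\le e^{-cu^2|t|^2/N}+C(1+u|t|)/N\le e^{(C-c'u^2|t|^2)/N}.$$
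By Jensen's inequality, $|\mathbf E(e^{uz\cdot h_i/\sqrt N}\mid\mathcal G)|$ is at most this factor times $\mathbf E(|e^{uz\cdot h_i/\sqrt N}|\mid\mathcal G)$.

Let $N_*$ be the number of good sites at distance greater than $10g$ from $j$. Integrating over these sites first, we get
$$|\mathbf E\,Re^{u\Xi}|\le C\,\mathbf E\big[\,|R|\;|e^{u(\Xi-D_4)}|\;e^{-c'u^2|t|^2N_*/N}\big].$$
The last two factors are jointly independent of $R$. The variable $N_*$ is binomial with mean at least $cN$. The Cauchy–Schwarz inequality now proves (16).

Write $\approx$ for equality up to $O(N^{-2}(1+|t|)^4e^{-cu^2|t|^2})$. By independence, $\mathbf E[x_je^{-uD_1}e^{u\Xi}]=0$. Expanding $e^{-uD_1}$ and applying (16) to the remainder gives
$$\mathbf E\,x_je^{u\Xi}\approx u\,\mathbf E\,x_jD_1e^{u\Xi}-\tfrac12u^2\,\mathbf E\,x_jD_1^2e^{u\Xi}.$$
The centred variable $R_1=x_jD_1-\mathbf Ex_jD_1$ is independent of $\Xi-D_2$, so the same argument gives $\mathbf ER_1e^{u\Xi}\approx u\,\mathbf ER_1D_2e^{u\Xi}$. Each $R_2\in\{x_jD_1^2,\,R_1D_2\}$ is independent of $\Xi-D_3$, so $\mathbf ER_2e^{u\Xi}\approx\mathcal M(u)\,\mathbf ER_2$. Independence also gives
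$$\mathbf Ex_j\Xi=\mathbf Ex_jD_1,\qquad\mathbf Ex_j\Xi^2=2\,\mathbf Ex_jD_1D_2-\mathbf Ex_jD_1^2.$$
Summing over $j$ and writing $\kappa_r=\mathbf E\Xi^r$, we find
$$\mathcal M'(u)=\big(u\kappa_2+\tfrac12u^2\kappa_3\big)\mathcal M(u)+O\big(N^{-1}(1+|t|)^4e^{-cu^2|t|^2}\big).$$

By (14), $\mathrm{Re}\,\kappa_2\le C-c|t|^2$ and $|\kappa_3|\le CN^{-1/2}(1+|t|)^3\le C$. Together with (16) for $R=1$, this shows that the derivative of
$$u\mapsto\mathcal M(u)\,e^{(1-u^2)\kappa_2/2}\,\big(1+(1-u^3)\kappa_3/6\big)$$
is $O(N^{-1}e^{-c|t|^2})$. Integrating over $[0,1]$ and using (14), we obtain
$$\mathbf Ee^{z\cdot Z}=e^{z\cdot\Lambda z/2}\big(1+N^{-1/2}\mathcal K[z]/6\big)+O(N^{-1}e^{-c|t|^2}). \tag{17}$$

By Cauchy's formula, (17) may be differentiated in $s$ at $s=0$. In particular, let $\tilde G\sim\mathcal N(0,\Lambda)$ and let $B$ be a fixed polynomial. Then
$$\mathbf E\,B(Z)e^{it\cdot Z'}=\mathbf E\,B(\tilde G)e^{it\cdot\tilde G'}+O(N^{-1/2}e^{-c|t|^2})=O(e^{-c|t|^2}). \tag{18}$$

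**Step 2: low frequencies.** Let $\Psi$ be the signed measure with Fourier transform
$$\hat\Psi(t)=\mathbf E\Big[e^{it\cdot A_0\tilde G'}\Big\{1+N^{-1/2}\Big(\tfrac16K[iA_0t]+it\cdot dA(0)[\tilde G]\,\tilde G'\Big)\Big\}\Big].$$
We show that, for every $L$ and every multi-index $\iota$ with $|\iota|\le q$,
$$\big|\partial^\iota\big(\mathbf Ee^{it\cdot\mathcal T(Z)}-\hat\Psi(t)\big)\big|\le C_L\big(N^{-1}e^{-c|t|^2}+N^{-L}\big),\qquad|t|\le N. \tag{19}$$

Let $|t|\le N^{1/10}$. Expand $\partial_t^\iota\exp(it\cdot A(yZ)Z')$ in powers of the scalar $y$, and evaluate at $y=N^{-1/2}$. The remainder of order $j$ is at most
$$C_jN^{-j/2}(1+|t|)^j(1+|Z|)^{2j+q},$$
and its mean is $O(N^{-L})$ for $j$ large. Each Taylor coefficient is a polynomial in $(t,Z)$ times $e^{it\cdot A_0Z'}$.

By (18), the terms of order two or more contribute $O(N^{-1}e^{-c|t|^2})$. Apply the derivatives of (17) to the term of order zero, and (18) to the term of order one. These two terms give $\partial^\iota\hat\Psi(t)$ with the same error.

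**Step 3: high frequencies.** Let $N^{1/10}\le|t|\le N$. Here $\partial^\iota\hat\Psi(t)=O(N^{-L})$, so it suffices to bound $\mathbf E\,\mathcal T(Z)^\iota e^{it\cdot\mathcal T(Z)}$. Put
$$k_t=\big\lceil N^{1/10}\max(1,N/|t|^2)\big\rceil\le2N^{9/10}.$$
Outside an event of probability $O(e^{-cN})$ there are at least $k_t$ good sites. Select the first $k_t$ of them, and condition on $\mathcal G$ and on all other sites. Then $Z=Z_0+\Delta$, where $Z_0$ is fixed and $\Delta=N^{-1/2}\sum_{\rm selected}h_i^\circ$.

For each $p$, the conditional $L^p$ norm of $\Delta$ is $O((k_t/N)^{1/2})=O(N^{-1/20})$. All moments of $Z_0$ are bounded, so we may discard the event $|Z_0|>N^{1/4}$. Write
$$t\cdot\mathcal T(Z)=t\cdot\mathcal T(Z_0)+v\cdot\sum_{\rm selected}h_i^\circ+\varrho(\Delta),\qquad v=N^{-1/2}\nabla\mathcal T(Z_0)^\top t.$$
We have $\sqrt N\,v=(A_0t,0)+O(N^{-1/4}|t|)$. Thus $|v|\asymp|t|/\sqrt N$, and (15) applies to $v$. Also $|\varrho(\Delta)|\le C|t|N^{-1/2}|\Delta|^2$, so each conditional $L^p$ norm of $\varrho(\Delta)$ is $O(|t|N^{-3/2}k_t)=O(N^{-2/5})$.

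Expand $e^{i\varrho}$ in powers of $\varrho$, and then expand $\varrho$ and $\mathcal T(Z_0+\Delta)$ in powers of $\Delta$. This replaces $\mathcal T(Z)^\iota e^{i\varrho(\Delta)}$ by a polynomial in $\Delta$, with conditional $L^1$ error $O(N^{-L})$. The degree is at most $C_L$, and the coefficients are at most $N^{C_L}$.

Multiplying out the sums over sites produces polynomially many terms, each involving at most $C_L$ sites. By (15), the other selected sites contribute a factor of modulus at most
$$\exp\{-c(k_t-C_L)\min(1,|t|^2/N)\}=O(e^{-cN^{1/10}}).$$
This completes the proof of (19).

**Step 4: smoothing.** Let $H=\mathcal L(\mathcal T(Z))-\Psi$. Take a random vector whose characteristic function is smooth and supported in the unit ball, and let $\varsigma$ be the law of this vector divided by $N$. By (19), the Fourier transform of $H*\varsigma$ and its derivatives up to order $q$ have $L^2$ norm $O(1/N)$. Since $(1+|x|)^{-q}\in L^2(\mathbb R^q)$, Plancherel's theorem and the Cauchy–Schwarz inequality give $\|H*\varsigma\|_{TV}\le C/N$.

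A nondegenerate Gaussian law gives mass at most $C\delta$ to the $\delta$-neighbourhood of the boundary of any convex set ([4], Section 3). The same holds for $|\Psi|$, which is dominated by a multiple of such a law. Choose $\delta=C/N$ so that $\varsigma(|x|\le\delta)\ge3/4$. Evaluating $H*\varsigma$ on the outer and inner $\delta$-parallel sets of a convex set gives
$$\tfrac34\|H\|_{\mathcal C}-\tfrac14\|H\|_{\mathcal C}\le\|H*\varsigma\|_{TV}+C\delta\le C/N.$$

It remains to identify $\Psi$. For $T^U$, it is within $O(N^{-1/2})$ of $\mathcal N(0,V/\alpha)$ in total variation. For $T^S$, the linear part of $\hat V-V$ is the average over $j$ of
$$\mathrm{Sym}(\xi_j\otimes\sigma_j)-V-(\xi_j\Gamma^\top+\Gamma\xi_j^\top)/\alpha .$$
The long-run covariance of $\xi_j$ with $\xi_j\otimes\sigma_j$ is $K$, because $\mathbf E\,\xi_i\otimes\xi_0\otimes\xi_h=0$ for $|h|>2m$. Gaussian regression therefore gives $\mathbf E(dA(0)[\tilde G]\mid\tilde G')=D(\tilde G')$. Hence $\Psi=\Psi_{N,\mathbf p}$. $\square$

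### A.4. Proof of Theorem 3.2

By Assumption 2, with probability tending to one, $\tau_S$ and the first $n$ excursions from $S$ are all shorter than $\sqrt n$. With (8), this gives $t_0=n_0+O_P(\sqrt n)$. The coupling of A.2, applied to the $n_1$ pilot blocks, gives $\hat\alpha_0-\alpha=O_P(n^{-1/4})$.

We work on the event that $r$ is an $n^{-a}$-splitting rule, $t_0\le n/2$ and $|\hat\alpha_0-\alpha|\le n^{-1/5}$. On this event, $N\asymp n$ and $(N+5m)\alpha\le n-t_0-cn^{7/8}$. The coupling of Theorem 3.1 fails with conditional probability $O(1/n)$. By (8) and Rosenthal's inequality for $m$-dependent variables, the last block ends after time $n$ with conditional probability $O(1/n)$.

We apply Lemma A.1 to $(\xi_j,\ell_j)$. The lower bound on $V$ follows from (11). Take $\psi(\omega)=(\omega',U',\zeta)$ and
$$G_0=\big\{I_0=1,\ \ |\xi_j-I_jU_j|+\ell_j\le C_1\text{ for }|j|\le5m\big\}.$$
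This event does not involve any $U_j$, and it has probability at least $c_0^2/2$ if $C_1$ is large. On $G_0$, the vector $h_0$ is a function of $U_0$ of the kind covered by (12). Thus the hypotheses of the lemma hold for a constant $M_1$.

The lemma gives both bounds with $\theta^\circ$ in place of $\theta$. By Theorem 3.1, $|\theta^\circ-\theta|\le Cn^{-7/4}$. Changing the centring therefore moves each statistic by $O(n^{-5/4})$, outside an event of probability $O(1/n)$. The boundary estimate of Step 4 absorbs this shift. $\square$

### A.5. Proof of Theorem 3.3

We condition on a pilot in the event of A.4 and replace the blocks by $(f_j,\ell_j)$. All bounds below are uniform over such pilots. Chebyshev's inequality, which here needs six moments, gives
$$\hat\theta-\theta^\circ=O_P(N^{-1/2}),\qquad\hat{\mathbf p}-\mathbf p=O_P(N^{-1/2}). \tag{20}$$

**Step 1: the weights exist for a bounded $b$.** For $z=(x,l)\in\mathbb R^{q+1}$, let $\mathbf g(z)$ list the distinct monomials in $(1,\,x,\,l,\,x^{\otimes2},\,lx,\,x^{\otimes3})$. With $z_i=b^{-1/2}(R_i,\,L_i-b\hat\alpha)$, the constraints (3) read
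$$\sum_i\pi_i\,\mathbf g(z_i)=\mathbf c_b:=\big(1,\,0,\,0,\,\hat V,\,\hat\Gamma,\,b^{-1/2}\hat K\big).$$
We try $\pi_i=N_b^{-1}\{1+e^{-|z_i|^2}\mathbf g(z_i)\cdot y\}$. The constraints become $\mathbf H_by=\mathbf c_b-\bar{\mathbf g}_b$, where $\bar{\mathbf g}_b$ and $\mathbf H_b$ are the averages of $\mathbf g(z_i)$ and $e^{-|z_i|^2}\mathbf g(z_i)\mathbf g(z_i)^\top$.

For fixed $b$, by (20) and the law of large numbers, these averages differ by $o_P(1)$ from the corresponding expectations at $b^{-1/2}\sum_{j=1}^b(\xi_j,\ell_j-\alpha)$. As $b\to\infty$, the expectations approach those at a centred Gaussian vector whose covariance is the matrix in (11). The convergence is uniform, by the central limit theorem for $m$-dependent arrays with bounded fourth moments.

The Gaussian mean of $\mathbf g$ is $(1,0,0,V,\Gamma,0)$. The Gaussian version of $\mathbf H_b$ is at least $c\,\mathbf I$, by (11), compactness and the linear independence of the monomials. Since $e^{-|z|^2}\mathbf g(z)$ is bounded, there is a constant $b_0$ such that, for $b=b_0$ and with probability tending to one, the solution $y$ satisfies $\sup_z|e^{-|z|^2}\mathbf g(z)\cdot y|\le1/2$. On this event Algorithm 3.1 solves (3) with some $b\le b_0$.

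**Step 2: condition (13) for the resampling law.** Fix $b\le b_0$. Call a run *usable* if its first block has $I_j=1$ and all its blocks satisfy $|\xi_j-I_jU_j|+\ell_j\le C_1$. For $C_1$ large, at least $cN$ runs are usable with probability tending to one.

Put $\mathbf y(x,l)=(x;\,l,\,x^{\otimes2},\,2lx,\,l^2)$. Condition on everything except the variables $U_j$ of the first blocks of usable runs. The vectors $\mathbf y(F_i-\theta^\circ L_i,L_i)$ of these runs are then independent and bounded, and each satisfies (12).

Their empirical characteristic function is Lipschitz with a bounded constant. Apply Hoeffding's inequality on a grid of small constant mesh, which has polynomially many points in $\{|v|\le2N\}$. With probability tending to one, the modulus of this function is at most $1-c/2$ on
$$\{|v''|\le c|v'|,\ \ 1/2\le|v|\le2N\}.$$

The vector $\mathbf y(R_i,L_i)$ is the image of $\mathbf y(F_i-\theta^\circ L_i,L_i)$ under a linear map $\mathbf I+O(|\hat\theta-\theta^\circ|)$ that does not depend on $i$. The same bound therefore holds for the vectors $\mathbf y(R_i,L_i)$ on $\{|v''|\le c|v'|/2,\ 1\le|v|\le N\}$.

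The ratio of any two weights is at most 4. Conditioned on the usable runs, the resampling law thus dominates one quarter of the uniform law on them. Its characteristic function then has modulus at most $1-c/8$ on the last set. This is (13) with $m=0$, where $G_0$ is the event that the drawn run is usable and $\psi$ is its indicator.

**Step 3: conclusion.** By (3), the resampled pairs $(R_i^*,L_i^*)$ are i.i.d., $R_i^*$ is centred, and their parameter (4) is exactly $b\hat{\mathbf p}$. Their eighth moment is at most $2N_b^{-1}\sum_i(|R_i|+L_i)^8=O_P(1)$.

Hence, for each $\delta>0$, there is an $M_1$ such that the hypotheses of Lemma A.1 hold with probability at least $1-\delta$ for all large $n$. It follows that
$$\|H^{*S}-\Psi_{N_b,\,b\hat{\mathbf p}}\|_{\mathcal C}=O_P(N^{-1}).$$
By (6), $\Psi_{N_b,\,b\hat{\mathbf p}}=\Psi_{bN_b,\,\hat{\mathbf p}}$. Since $|bN_b-N|\le b_0$, (20) shows that this measure is within $O_P(N^{-1})$ of $\Psi_{N,\mathbf p}$ in total variation.

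In the same way, $H^{*U}$ is within $O_P(N^{-1/2})$ of $\mathcal N(0,\hat V/\hat\alpha)$, and hence of $\mathcal N(0,V/\alpha)$. Theorem 3.2 completes the proof. $\square$

### A.6. Proof of Proposition 3.4

Let the $X_t$ be i.i.d. on $[-1,1]$ with density $\frac12\{1+\vartheta(5x^3-3x)/2\}$, where $\vartheta=0$ or $\vartheta=\min(L/\sqrt n,1/2)$. Take $f(x)=x$, $w\equiv0$ and $r\equiv1/2$. The assumptions hold with $\varepsilon=0$ and with constants that do not depend on $L$.

The cuts are independent of the observations. We have $\alpha=3$, $V=1$, $\Gamma=0$ and $K=6\vartheta/35$. Theorem 3.2 and (5) give, with probability tending to one,
$$H^S((-\infty,0])=\frac12+\frac{K}{6\sqrt{2\pi N}}+O(n^{-1}).$$
For $L$ large and the same cuts, the two values differ by at least $2/n$.

The likelihood ratio of the two samples has second moment $(1+\vartheta^2/7)^{n+1}=O(1)$ under the first law, so the second sequence is contiguous to the first. An estimator with error $o_P(1/n)$ under the first law is thus within $o_P(1/n)$ of the wrong value under the second. $\square$

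### A.7. Proof of Theorem 3.5

The construction of A.2 and the bound (11) remain valid, with $\rho=4$ in (8). The sequence of differences $(f_j^{(i+1)},\ell_j^{(i+1)})-(f_j^{(i)},\ell_j^{(i)})$ is $(i+1)$-dependent, and its terms have $L^2$ norm at most $C(2\varepsilon_n)^{i/4}$. After centring and division by $\sqrt N$, the partial sums of the versions $i=\infty$ and $i=m$ therefore differ in $L^2$ by at most
$$C\sum_{i\ge m}\sqrt i\,(2\varepsilon_n)^{i/4}\to0 .$$
With probability at least $1-(2\varepsilon_n)^m$, the true blocks agree with the version $i=\infty$ after the first $m$ steps.

As in A.4, $\hat\alpha_0-\mathbf E\ell_0^{(\infty)}=O_P(n^{-1/4})$, and Chebyshev's inequality shows that all required blocks are observed with probability tending to one. By Hölder's inequality, passing from $i=\infty$ to $i=m$ changes by $o_P(1)$ the average of any bounded function, or of any polynomial of degree at most three, of finitely many neighbouring blocks.

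Consequently $\hat\theta-\theta^\circ\to0$ and $\hat{\mathbf p}-\mathbf p\to0$ in probability, and Step 1 of A.5 still applies. Pass to subsequences of pilots along which $\mathbf p$ converges. The $m$-dependent central limit theorem gives the limits $\mathcal N(0,V/\alpha)$ for $T^U$ and $\mathcal N(0,\mathbf I)$ for $T^S$.

The resampled pairs have parameter $b\hat{\mathbf p}$ and fourth moments $O_P(1)$. Lyapunov's theorem and Chebyshev's inequality give the same limits for $T^{*U}$ and $T^{*S}$. Weak convergence to a nondegenerate normal law is uniform over convex sets ([4], Section 2). $\square$

### A.8. Proofs for Section 4

*Proof of Lemma 4.1.* Write $\hat p$ as a ratio of two averages over $t\le n_0$. By (7), replacing $\hat w(X_t)$ by $W_t$ changes each average by at most $Cn^{-c_1}h^{-2k-1}\le Ch$.

After this replacement, each average differs from its one-step compensator by $O_P(h^{-2k}\sqrt{\log n/n_0})=o_P(h)$, uniformly on $S_1^2$. This follows from Azuma's inequality on a grid of polynomial size. The compensator of the numerator equals the denominator times $p(u,v)+O(h^s)$.

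The compensator of the denominator is at least $1/M$ times the proportion of time spent in $S$. By Assumption 2, this proportion exceeds a positive constant with probability tending to one. Hence $\sup_{S_1^2}|\hat p-p|\le Ch^s$ with probability tending to one.

On this event and (7), $w(\hat S)\subset S$, which gives (a). For $u\in S$, the events $\{X_1\in\hat S\}$ and $\{W_1\in S_1\}$ differ with $P_u$-probability $O(n^{-c_1})$. Therefore, uniformly in $x\in\hat S$ and in $A$,
$$\int r(x,y)\,\mathbb I\{w(y)\in A\}\,\Pi(x,dy)=\tfrac12\hat\delta\,\mathrm{Leb}(A\cap S_1)+O(h^s).$$
Since $\hat\delta\ge c$, this proves (c) with $\phi$ uniform on $S_1$ and $\varepsilon=Ch^s$. Together with $P_u(X_1\in\hat S)\ge c$, it also proves (b). $\square$

*Proof of Corollary 4.2.* Let the columns of $\beta$ be an orthonormal basis of the row space of $\mathbf F$, and put $w(x)=\beta^\top x$. Each coordinate of $X_t$ is within $C(1-1/M)^j$ in $L^4$ of a function of the last $j$ innovations. Each entry of $n_0^{-1}\sum X_tX_t^\top$ and of $n_0^{-1}\sum\epsilon_tX_{t-1}^\top$ therefore has variance $O(1/n_0)$. Since $\mathrm{Cov}(X_t)\succeq \mathbf I/M$, bounds in Frobenius norm give
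$$\|\hat{\mathbf F}-\mathbf F\|_{op}=O_P(d/\sqrt{n_0}).$$

By Weyl's inequality, $\|\mathbf F(\mathbf I-\hat\beta\hat\beta^\top)\|_{op}\le2\|\hat{\mathbf F}-\mathbf F\|_{op}$. The lower bound on the $k$-th singular value then yields $\|\hat\beta\mathbf O-\beta\|_{op}=O_P(d/\sqrt{n_0})$ for some orthogonal $\mathbf O$. The first and third terms of (7) are thus $O_P(d^{3/2}n^{c_1-\gamma/2})=o_P(n^{-c_1})$. The second is $O(n^{-2c_1})$ by Markov's inequality. The rule $r$ does not depend on $\mathbf O$, because the kernel and $S_1$ are rotation invariant.

Now assume the Gaussian component. The chain $X$ has a positive transition density and a stationary law, so Assumption 1 holds. The reduced chain is a VAR(1) process with $(\beta^\top\mathbf F\beta)^j=\beta^\top\mathbf F^j\beta$. Its transition density is bounded, Lipschitz, and bounded below on compact sets, uniformly in $d$.

For a fixed $j$ we have $\mathbf E_u|W_j|\le|u|/2+C$. This drift and the lower bound on the density give $P_u(\tau_S>t)\le C(1+|u|)e^{-ct}$. Since $\mathbf E_u|f(X_t)|^9\le C$ for $u\in S$ and $t\ge1$, the inequalities of Hölder and Minkowski give Assumption 2(8).

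For Assumption 3, take $\kappa=2$. Let $x\in\mathbb R^q$, $y\in\mathbb R^k$ and $v=\mathbf A^\top x+\beta y$. The Gaussian components contribute to $x\cdot\mathbf A(X_1+X_2)+y\cdot W_2$ the variance
$$M^{-1}\big(|\mathbf A^\top x+\mathbf F^\top v|^2+|v|^2\big)\asymp|x|^2+|y|^2 .$$
The remaining part is independent of them and has bounded second moments. The density of $(\mathbf A(X_1+X_2),W_2)$ is therefore bounded below on bounded sets, uniformly in $d$ and in $u\in S$. This proves Assumption 3. Lemma 4.1 with $s=1$ and Theorem 3.3 finish the proof. $\square$
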